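# Prescribed-time control of flexible string systems by a time-varying stiffness: exact reachable sets and minimal times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which states a flexible string can reach at a prescribed time (PT) $T$ when its only input is a scalar stiffness $\mu(t)$, unrestricted in sign and size. The string has fixed ends, or carries a tip payload on which the stiffness also acts. Let $\tau$ be the travel time of a wave along the string. First, for every $T>2\tau$ and every initial state, the set reachable with $\mu\in L^2(0,T)$ is computed exactly, with no smallness assumption. Next, approximate controllability of the modes present in the initial state is proved for every $T>\tau$. Strings released from rest show that neither threshold can be lowered in general. Finally, for a dense set of initial states, no stiffness that is locally integrable on $[0,T)$ makes the energy tend to zero at $T$, however it blows up. The controls are built by inverse Sturm–Liouville theory in the time variable.

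## 1. Introduction

PT control uses time-varying gains to complete a transfer at an instant chosen by the designer [1]. Zhang, Yang, Wang and Zhou [2] proposed such a design for a string with a tip payload. It rests on a target system in which a stiffness $\mu(t)$, blowing up at $T$, is meant to suppress the vibration for every $T$ larger than the round-trip time $T_{\min}=2\tau$. This raises a basic question: what can one time-varying stiffness do to a string, and how much time does it need?

With fixed ends, the equation is the model example of Ball, Marsden and Slemrod [3]. They proved that its reachable set has empty interior in the energy space. They also obtained approximate controllability from states with all modes active, once a round trip is allowed; see [4] and [8, Section 1.5.3]. Beauchard [5] and Cannarsa et al. [6] proved *local* exact controllability near a ground state when the control multiplies a suitable spatial profile. Pozzoli [7] and Beauchard et al. [8] proved global *approximate* controllability on tori, in several cases in optimal time, using several spatial profiles. Nersesyan [9] obtained small-time global exact controllability for Schrödinger equations on the circle, again with several controls. We know of no earlier description of the whole reachable set of the example in [3].

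The contributions are as follows.

- For $T>2\tau$, we determine the reachable set from every initial state (Theorem 1). Inactive modes stay inactive, active modes stay active, and high modes obey one asymptotic law. There is no other restriction. For every $T<2\tau$ this description fails for some initial states.
- Approximate controllability of the active modes holds for every $T>\tau$, which halves the time in [3]. For every $T<\tau$ it fails for some initial states (Theorem 2).
- For a dense set of initial states, no blow-up stiffness gives PT convergence in energy, even if it is tailored to the state (Theorem 3).

The modal amplitudes solve a Sturm–Liouville equation in time with potential $-\mu$. We therefore design the spectral data of the control. One travel time gives every modal displacement the correct sign, and a second moves each mode within its half-plane. No result of [2] is used.

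**Notation.** Controls are real-valued. $D$ denotes the derivative with respect to the control. For $q$ extended by zero, $\hat q(n)=\int q(t)e^{-2\pi int}dt$. Complex sequence spaces are regarded as real Hilbert spaces.

## 2. Mathematical Modeling and Preliminary

Consider a string of unit length, density $\rho_0$ and tension $T_f$:

$$\rho_0v_{tt}=T_fv_{xx}-\rho_0\mu(t)v,\qquad v(0,t)=0. \tag{1}$$

The right end is either fixed, $v(1,t)=0$, or carries a payload $M>0$:

$$T_fv_x(1,t)+Mv_{tt}(1,t)=-M\mu(t)v(1,t).$$

Thus $\mu$ is a stiffness per unit mass. The last term is absent from the target system of [2]; it amounts to a collocated tip force.

The travel time is $\tau=\sqrt{\rho_0/T_f}$. In all proofs, time is scaled so that $\tau=1$. Expansion in mass-normalized eigenfunctions gives

$$\ddot v_n+(\lambda_n+\mu(t))v_n=0,\qquad \lambda_n=\omega_n^2. \tag{2}$$

For fixed ends, $\omega_n=n\pi$ with $n\ge1$. With a payload, the $\omega_n$, $n\ge0$, are the positive roots of $\omega\tan\omega=\rho_0/M$, and $\lambda_n=\pi^2n^2+2\rho_0/M+O(n^{-2})$. We use only that

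$$0<\lambda_0<\lambda_1<\cdots,\qquad \lambda_n=\pi^2n^2+\gamma+r_n,\qquad \gamma\in\mathbb R,\quad (r_n)\in\ell^2, \tag{3}$$

where the index $0$ may be absent. By the Liouville transformation, (3) also covers fixed-end strings with smooth positive variable density and tension.

Put $z_n=\dot v_n+i\omega_nv_n$. The energy is $E=\frac12\sum|z_n|^2$, so the energy space is $\ell^2$.

**Definition 1.** For $z^0\in\ell^2$, let $\mathcal R_T(z^0)$ be the set of states $z(T)$ reached from $z^0$ with $\mu\in L^2(0,T)$. Define also

$$\mathcal O_T(z^0)=\Big\{\Big(z_n^0\exp\Big(i\omega_nT+\frac{i\alpha+\zeta_n}{\omega_n}\Big)\Big)_n:\ \alpha\in\mathbb R,\ \zeta\in\ell^2(\mathbb C)\Big\}. \tag{4}$$

In $\mathcal O_T(z^0)$, any finite number of active modes may take arbitrary nonzero values.

The equations (2) are uncoupled. When constructing controls, we may therefore add a fictitious mode $0$ and replace vanishing $z_n^0$ by nonzero values. We do so in all constructions.

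**Lemma 1.** *Let $\mu\in L^1(0,t)$ and $z_n(0)\ne0$, and let $\theta_n$ be a continuous argument of $z_n$. Then*

$$z_n(t)=z_n(0)\exp\Big(i\omega_nt+\frac{i}{2\omega_n}\Big(\int_0^t\mu-\xi_n\Big)\Big),\qquad \xi_n=\int_0^t\mu e^{-2i\theta_n}. \tag{5}$$

*For $n\ge1$,*

$$\xi_n=e^{-2i\theta_n(0)}\hat\mu(n)+\varrho_n,\qquad |\varrho_n|\le \frac Cn,\qquad |D\varrho_n[h]|\le \frac Cn\|h\|_{L^1}, \tag{6}$$

*where $C$ depends only on the spectrum, on $t$ and on a bound for $\|\mu\|_{L^1}$. In particular, $\mu\mapsto(\xi_n)$ is $C^1$ from $L^2$ to $\ell^2$. If $v_n(t)=0$, then*

$$Dv_n(t)[h]=\frac1{\dot v_n(t)}\int_0^thv_n^2. \tag{7}$$

*Analogous statements hold when the final state is prescribed.*

**Proof.** Equation (2) gives

$$\frac{\dot z_n}{z_n}=i\omega_n+\frac{i\mu}{2\omega_n}\big(1-e^{-2i\theta_n}\big),\qquad \dot\theta_n=\omega_n+\frac{\mu}{\omega_n}\sin^2\theta_n.$$

The first identity yields (5). The second, with Gronwall's inequality, yields $\theta_n(s)=\theta_n(0)+n\pi s+O(1/n)$ and $|D\theta_n(s)[h]|\le C\|h\|_{L^1}/n$. These imply (6). Each $\varrho_n$ is $C^1$ and the bounds are square summable, so the $\ell^2$-valued map is $C^1$. Finally, $u=Dv_n[h]$ satisfies $(\dot v_nu-v_n\dot u)'=hv_n^2$, which gives (7). $\square$

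For $q\in L^2(0,1+\delta)$ with $\delta\ge0$, define the real-linear map

$$\Phi_n(q):\ z_n(0)\longmapsto(-1)^ne^{-i\omega_n\delta}z_n(1+\delta),$$

where (2) is solved with $\mu=q$. It has determinant one. Operator norms refer to the coordinate $z_n$, while matrices are written in the coordinates $(v_n,\dot v_n)$. By (3), $\omega_n-n\pi=(\gamma+r_n)/(2\omega_n)+O(n^{-3})$. Hence, if $\int q=-\gamma$, Lemma 1 gives

$$n\|\Phi_n(q)-I\|\le C\big(|\hat q(n)|+|r_n|+1/n\big),\qquad n\ge1, \tag{8}$$

with $C$ uniform on $L^1$-bounded sets.

For $q\in L^2(0,1)$, let $\begin{pmatrix}a&b\\c&d\end{pmatrix}(\lambda)$ be the transfer matrix of $\ddot y+(\lambda+q)y=0$ over $[0,1]$. The zeros $\nu_1<\nu_2<\cdots$ of $b$ are the Dirichlet eigenvalues. They satisfy

$$(-1)^jb'(\nu_j)>0,\qquad d(\nu_j)=1/a(\nu_j)=(-1)^je^{\kappa_j},\qquad\kappa_j\in\mathbb R.$$

Call $(\nu_j)_{j\ge1}$ *admissible* if it is strictly increasing and $(\nu_j-\lambda_j)\in\ell^2$. We use two classical results.

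**Lemma 2.**

*(i) [10] The map $q\mapsto(\nu,\kappa)$ is a real-analytic diffeomorphism from $\{q\in L^2(0,1):\int q=-\gamma\}$ onto the set of pairs with $\nu$ admissible and $(j\kappa_j)\in\ell^2$.*

*(ii) [11, (1.4) and Proposition 2.6] Let $\nu$ be admissible, and let $\beta_j>0$ with $\beta_j=1$ for large $j$. There is $q\in L^2(0,1)$ with $\int q=-\gamma$ and Dirichlet spectrum $\nu$ such that*

$$m(\lambda):=\frac{a(\lambda)}{b(\lambda)}=1+\sum_{j\ge1}\Big(2+\frac{2\pi^2j^2\beta_j}{\lambda-\nu_j}\Big). \tag{9}$$

Formula (9) is the representation in [11], with the cotangent expanded in partial fractions.

## 3. PT stiffness design

### 3.1. Selection of signs and adjustment of modes

The first lemma prescribes the signs of infinitely many displacements in one travel time. Its proof is in Appendix A.

**Lemma 3.** *Let $(x_n,p_n)\ne(0,0)$ for $n\ge0$, with $x_0\neq0$, and let $s_n\in\{\pm1\}$ for $n\ge1$. Suppose that, for some $(\epsilon_n)\in\ell^2$ and all large $n$,*

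$$s_nx_n>0\qquad\text{or}\qquad n^2|x_n|\le\epsilon_n|p_n|.$$

*Then there is a control $q\in L^2(0,1)$ with $\int q=-\gamma$ for which the solutions of (2) with $(v_n,\dot v_n)(0)=(x_n,p_n)$ satisfy*

$$v_0(1)=0,\qquad (-1)^ns_nv_n(1)>0\quad(n\ge1).$$

The second lemma is the usual linear test [3, 5], restricted to high modes.

**Lemma 4.** *Let $t_1\ge1$ and $\mu\in L^2(0,t_1)$, and suppose that $v_0(t_1)=0$. For all large $N$, the map*

$$h\longmapsto\big(Dv_0(t_1)[h],\ (D\xi_n[h])_{n>N}\big)$$

*sends the mean-zero functions in $L^2(0,t_1)$ onto $\mathbb R\times\ell^2(\mathbb C)$.*

**Proof.** Let $H_N$ consist of the real $L^2$ functions supported in $[0,1]$ with $\hat h(n)=0$ for $|n|\le N$. By (6), the second component restricted to $H_N$ is $2^{-1/2}$ times a surjective isometry, plus an operator of norm $O(N^{-1/2})$. For large $N$ it is therefore invertible, with uniformly bounded inverse.

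Since $v_0^2$ is not constant, (7) gives a mean-zero $h_0$ with $Dv_0(t_1)[h_0]=1$. Choose $h_N\in H_N$ with the same second component as $h_0$. Then $h_N\to0$. For large $N$, the function $h_0-h_N$ has nonzero first component and zero second component. $\square$

Let $\mathcal B$ be the group of matrices $\begin{pmatrix}g&0\\k&1/g\end{pmatrix}$ with $g>0$ and $k\in\mathbb R$. It acts simply transitively on each of the half-planes $\{v>0\}$ and $\{v<0\}$. The third lemma approximately realizes independent elements of $\mathcal B$ on finitely many modes, with a small effect on all higher modes.

**Lemma 5.** *Let $\mathcal K\subset\mathcal B^N$ be compact and let $\delta,\varepsilon>0$. For $G=(G_1,\dots,G_N)\in\mathcal K$, set $G_n=I$ for $n>N$. There is a continuous map $G\mapsto q_G\in L^2(0,1+\delta)$, with $\int q_G=-\gamma$, such that*

$$\sum_{n\ge1}n^2\|\Phi_n(q_G)-G_n\|^2\le\varepsilon^2,\qquad 1+|\tilde a|+|\tilde d|\le\varepsilon|\tilde c|, \tag{10}$$

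*where $\Phi_0(q_G)=\begin{pmatrix}\tilde a&\tilde b\\\tilde c&\tilde d\end{pmatrix}$.*

**Proof.** Denote the parameters of $G_n$ by $g_n,k_n$. For $q\in L^2(0,1)$, write $a_n,b_n,c_n,d_n$ for the entries of $\Phi_n(q)$.

By Lemma 2(i), there is a potential $q_G^0$ with $\nu_n=\lambda_n$ and $\kappa_n=\log g_n$ for $n\ge1$. Denote its entries $c_n$ by $c_n^0$. These potentials form a compact set. By (8), there is $N'\ge N$ such that

$$\sum_{n>N'}n^2\|\Phi_n(q)-I\|^2\le\varepsilon^2/4$$

for all $q$ of integral $-\gamma$ near that set.

Now vary only $(\nu_n,\kappa_n)_{1\le n\le N'}$, and consider the smooth map from these variables to $(b_n,d_n-a_n)_{1\le n\le N'}$. On $\{\nu=\lambda\}$ it equals $(0,2\sinh\kappa_n)_n$. On the same set,

$$\partial b_n/\partial\nu_j=0\quad(j\ne n),\qquad \partial b_n/\partial\nu_n=-(-1)^nb'(\lambda_n)\ne0.$$

The map is thus injective on this set and has an invertible Jacobian there. It is consequently a diffeomorphism near each compact subset. For large $\Omega$ we obtain potentials $q_G^\Omega$, continuous in $G$ and tending uniformly to $q_G^0$ as $\Omega\to\infty$, with

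$$d_n-a_n=g_n-\frac1{g_n},\qquad b_n=\frac{g_n-1/g_n}{\Omega}+\frac{c_n^0-k_n}{\Omega^2},\qquad 1\le n\le N'.$$

Put $K=\begin{pmatrix}1&0\\\Omega&1\end{pmatrix}$. Then

$$K^{-1}\Phi_n(q_G^\Omega)K=\begin{pmatrix}a_n+\Omega b_n&b_n\\c_n+\Omega(d_n-a_n)-\Omega^2b_n&d_n-\Omega b_n\end{pmatrix}.$$

There are three cases.

- For $1\le n\le N'$, we have $a_n\to1/g_n$, $d_n\to g_n$ and $c_n\to c_n^0$. The matrix therefore tends to $G_n$.
- For $n>N'$, we have $a_n=d_n=1$ and $b_n=0$. The matrix equals $\Phi_n(q_G^\Omega)$.
- For $n=0$, the entry $b_0$ stays away from zero because $\lambda_0<\lambda_1$. The lower left entry has exact order $\Omega^2$, and the diagonal entries are $O(\Omega)$.

All of this is uniform in $G$. Fix $\Omega$ so that the conjugated matrices satisfy (10) with strict inequalities.

For $0<\eta<\min(\delta,1)$, set

$$q_G=q_G^\Omega+\frac\Omega\eta\big(\mathbf 1_{(1,1+\eta)}-\mathbf 1_{(0,\eta)}\big).$$

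As $\eta\to0$, the transfer matrices across the two pulses tend to $K$ and $K^{-1}$. Hence $\Phi_n(q_G)\to K^{-1}\Phi_n(q_G^\Omega)K$ for each $n$, uniformly in $G$.

The pulses have opposite signs and lie one unit apart. They change neither the integral nor any coefficient $\hat q(n)$, and their $L^1$ norm does not depend on $\eta$. By (8), the series in (10) has tails that are small uniformly in $G$ and $\eta$. Thus (10) holds for small $\eta$. $\square$

**Remark 1.** Conjugation by two opposite impulses is used in [7, 8], where the impulses enclose a very short free motion. Here they enclose a full travel time, on which the potential is tuned to resonate with every mode $n\ge1$.

### 3.2. Determination of the reachable set

**Theorem 1.** *Assume (3).*

*(i) If $T>2\tau$, then $\mathcal R_T(z^0)=\mathcal O_T(z^0)$ for every $z^0\in\ell^2$.*

*(ii) If $T<2\tau$, then $\mathcal R_T(z^0)\subsetneq\mathcal O_T(z^0)$ for every $z^0$ with zero velocity and all modes active.*

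**Proof of (i).** Lemma 1 gives $\mathcal R_T\subset\mathcal O_T$ for every $T$. Conversely, let $w$ be given by (4). Choose times

$$0<t_0,\qquad t_1=t_0+1,\qquad t_2=t_1+1,\qquad t_3=t_2+\delta<T.$$

An *outer control* is a function $\mu\in L^2(0,T)$ vanishing on $(t_1,t_3)$. For such a control, let $y_n$ be the state at $t_1$ of the solution starting from $z_n^0$. Let $Y_n$ be $(-1)^n$ times the state at $t_2$ of the solution ending at $w_n$ at time $T$. Write $(x,p)$ and $(X,P)$ for the displacement and velocity of $y_0$ and $Y_0$.

If $q(\cdot-t_1)$ is inserted on $(t_1,t_3)$, the resulting control reaches $w$ exactly when

$$\Phi_n(q)y_n=Y_n\qquad\text{for all }n\ge0. \tag{11}$$

Let $\mathcal U$ be the affine space of outer controls with $\int\mu=2\alpha+\gamma$. On $\mathcal U$, formula (5) gives, for $n\ge1$,

$$\frac{y_n}{Y_n}=\exp\frac{e_n}{\omega_n},\qquad e_n=i\Big(\frac\gamma2-\omega_n(\omega_n-n\pi)\Big)-\zeta_n-\frac i2(\xi_n+\xi_n'). \tag{12}$$

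Here $\xi_n$ and $\xi_n'$ are the integrals in (5) for the two solutions, over $(0,t_1)$ and $(t_2,T)$ respectively. The map $\mu\mapsto(e_n)$ is $C^1$ into $\ell^2$.

*Step 1: match all signs.* On $(t_3,T)$, take a constant control and let it increase to infinity. The argument of $Y_0$ decreases without bound, so $X=0$ for some constant.

By (7), the set $\{X=0\}$ is a closed $C^1$ hypersurface in $L^2(t_3,T)$. Squares of nontrivial solutions of (2) with different eigenvalues are linearly independent on every interval. Hence, again by (7), each set $\{\operatorname{Im}Y_n=0\}$ with $n\ge1$ is closed and nowhere dense in that hypersurface. Baire's theorem gives a control on $(t_3,T)$ with $X=0$ and $\operatorname{Im}Y_n\ne0$ for all $n\ge1$.

On $(0,t_0)$, choose a control of integral $2\alpha+2\gamma-\int_{t_3}^T\mu$ with $v_0(t_0)\ne0$. If a first choice gives $v_0(t_0)=0$, a mean-zero perturbation corrects this by (7).

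Temporarily take $\mu=-\gamma$ on $(t_0,t_1)$. Then $\mu\in\mathcal U$, and (5) and (12) show that

$$(-1)^nY_n=z_n(t_0)\exp(\epsilon_n'/n),\qquad(\epsilon_n')\in\ell^2.$$

Set $s_n=(-1)^n\operatorname{sgn}\operatorname{Im}Y_n$. If $s_nv_n(t_0)\le0$, the angle between $z_n(t_0)$ and the real axis is at most $|\epsilon_n'|/n$. For large $n$ this gives $n^2|v_n(t_0)|\le|\epsilon_n'|\,|\dot v_n(t_0)|$.

We may therefore replace the control on $(t_0,t_1)$ by that of Lemma 3. The result is a control $\mu^1\in\mathcal U$ with

$$x=X=0,\qquad \operatorname{Im}y_n\operatorname{Im}Y_n>0\quad(n\ge1).$$

*Step 2: match the high modes exactly.* Allow only mean-zero changes of $\mu^1$ on $(0,t_1)$. These leave every $Y_n$ fixed. By Lemma 4, the map $(x,(e_n)_{n>N_0})$ is a submersion near $\mu^1$ for some $N_0$.

The truncations of $(e_n(\mu^1))$ converge to it in $\ell^2$. For large $N$ there is thus a control $\mu^2$, as close to $\mu^1$ as we wish, with

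$$x=X=0,\qquad e_n(\mu^2)=e_n(\mu^1)\quad(N_0<n\le N),\qquad e_n(\mu^2)=0\quad(n>N).$$

The states $y_n$ with $N_0<n\le N$ are unchanged. Those with $1\le n\le N_0$ remain in their half-planes by continuity. Fix such $N$ and $\mu^2$.

The derivative $DX$ vanishes on the variations just used. By (7), it does not vanish on the whole tangent space of $\mathcal U$. Therefore

$$F=\big((x,X),(e_n)_{n>N}\big)$$

is a submersion on $\mathcal U$ at $\mu^2$, and $F(\mu^2)=0$.

*Step 3: match all modes exactly.* Let $\chi=(\chi_0,\chi_1,\dots)$ range over a small closed ball of radius $r$ about zero in $\mathbb R^2\times\ell^2(\mathbb C)$. A local section of $F$ through $\mu^2$ gives a bounded continuous family $\mu_\chi\in\mathcal U$ with

$$(x,X)=\chi_0,\qquad e_n=\chi_n\quad(n>N).$$

From now on $y_n$ and $Y_n$ are evaluated at $\mu_\chi$. For $1\le n\le N$ and small $r$, the points $y_n$ and $Y_n+\chi_n$ lie in a fixed compact subset of one half-plane. There is thus a unique $G_n(\chi)\in\mathcal B$ with

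$$G_n(\chi)y_n=Y_n+\chi_n.$$

The map $\chi\mapsto G(\chi)$ is continuous and takes values in a compact set $\mathcal K$. Apply Lemma 5 to $\mathcal K$, and write $\Phi_n=\Phi_n(q_{G(\chi)})$. Define

$$\Psi_0(\chi)=\chi_0-\frac1{\tilde c}\big(P-\tilde dp,\ \tilde aP-p\big), \tag{13}$$

$$\Psi_n(\chi)=\chi_n+(\Phi_n-G_n)y_n\quad(1\le n\le N),\qquad \Psi_n(\chi)=\chi_n+\omega_n\operatorname{Log}\frac{\Phi_ny_n}{y_n}\quad(n>N).$$

A zero of $\Psi$ solves (11). For $n=0$ this follows from $\det\Phi_0=1$. For $1\le n\le N$ it follows from the definition of $G_n$, and for $n>N$ from (12).

By (10), $\|\chi-\Psi(\chi)\|\le C\varepsilon$ for $\varepsilon\le1/2$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le r$. The set $\{q_G:G\in\mathcal K\}$ is compact, so by (8) the sequences $\chi-\Psi(\chi)$ have uniformly small $\ell^2$ tails. Each coordinate is continuous in $\chi$. Hence $\chi\mapsto\chi-\Psi(\chi)$ is a continuous compact self-map of the ball. Schauder's theorem gives a zero of $\Psi$. $\square$

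**Proof of (ii).** Multiplying each mode by a real constant, assume that $(v_n,\dot v_n)(0)=(1,0)$. Let $\vartheta_n$ be the value at $T$ of the continuous argument of $\dot v_n+iv_n$ that starts at $\pi/2$. By Sturm comparison, $0<\vartheta_1<\vartheta_2<\cdots$ for every control.

Let $\phi_\omega$ be the increasing homeomorphism of $\mathbb R$ that fixes the multiples of $\pi/2$ and satisfies $\tan\phi_\omega(\theta)=\omega^{-1}\tan\theta$. It commutes with translation by $2\pi$. For $\mu=0$ the angles are

$$\vartheta_n^0=\phi_{\omega_n}(\pi/2+\omega_nT).$$

Now $\phi_{\omega_{n+1}}=\phi_{\omega_n}\circ\phi_{\omega_{n+1}/\omega_n}$, and the last map tends uniformly to the identity. Since $(\omega_{n+1}-\omega_n)T\to\pi T<2\pi$, we get $\vartheta^0_{n+1}-\vartheta_n^0<2\pi$ for large $n$.

Take $N$ large, and define $w\in\mathcal O_T(z^0)$ by

$$w_n=z_n^0\quad(n\le N),\qquad w_n=e^{i\omega_nT}z_n^0\quad(n>N).$$

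Suppose that $w$ is reached. Then $\vartheta_1,\dots,\vartheta_N$ are congruent modulo $2\pi$, so $\vartheta_N\ge2\pi(N-1)$.

For $n>N$ we have $\vartheta_n=\vartheta_n^0+2\pi j_n$ with $j_n\in\mathbb Z$. Strict monotonicity of $\vartheta_n$ forces $j_{n+1}\ge j_n$. By (5), $j_n=0$ for large $n$, and so $j_{N+1}\le0$. Therefore

$$2\pi(N-1)\le\vartheta_{N+1}^0\le\omega_{N+1}T+\pi.$$

This inequality does not involve the control, and it is false for large $N$. $\square$

### 3.3. Approximate controllability in one travel time

We need a standard multiplier. For every $\eta>0$ there is an even entire function $\psi$, real on $\mathbb R$, with

$$\psi(\omega_1)\ne0,\qquad|\psi(\omega)|\le C\exp\big(\eta|\operatorname{Im}\omega|-|\omega|^{2/3}\big). \tag{14}$$

Indeed, take the Fourier transform of an even nonnegative Gevrey bump function of order less than $3/2$ with sufficiently small support.

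**Theorem 2.** *Assume (3).*

*(i) If $T>\tau$, then for every $z^0\in\ell^2$ the closure of $\mathcal R_T(z^0)$ in the energy space is $\{w:\ w_n=0\text{ whenever }z_n^0=0\}$.*

*(ii) Let $T<\tau$. If the initial velocity is zero and $\inf_ne^{\sqrt n}|z_n^0|>0$, then $\mathcal R_T(z^0)$ lies in a closed hyperplane.*

**Proof of (i).** Inactive modes remain zero, which gives one inclusion. For the other, assume as before that all modes are active. It suffices to approximate targets with $w_n\ne0$ for $n\le N_1$ and $w_n=0$ for $n>N_1$.

Keep the notation of Theorem 1, but now take $0<t_0<t_1<1$ and $t_2=t_1+1<t_3<T$. No condition is imposed on $\int\mu$. As in Step 1, arrange that $X=0$, that $v_0(t_0)\ne0$, and that $\operatorname{Im}Y_n\ne0$ for $1\le n\le N_1$.

Rescale $(t_0,t_1)$ to unit length. The eigenvalues with $n\le N_1$ become $(t_1-t_0)^2\lambda_n$. Complete this finite list to a sequence satisfying (3), and take $x_n=s_n=1$ for the added modes. Lemma 3 gives a control on $(t_0,t_1)$ with

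$$x=0,\qquad \operatorname{Im}y_n\operatorname{Im}Y_n>0\quad(1\le n\le N_1).$$

By (7), this outer control belongs to a continuous family with $(x,X)=\chi_0$, where $\chi_0$ ranges over a small closed disc. By (5), the propagators of the family are bounded uniformly in $n$ and $\chi_0$.

Given $\varepsilon'>0$, choose $N>N_1$ with $\sum_{n>N}|z_n^0|^2\le\varepsilon'^2$. At $\chi_0=0$, choose $G_n\in\mathcal B$ with

$$G_ny_n=Y_n\quad(1\le n\le N_1),\qquad G_ny_n=\varepsilon'y_n\quad(N_1<n\le N).$$

The second choice is possible also when $\operatorname{Im}y_n=0$, by taking $g_n=1/\varepsilon'$.

Insert the control $q_G$ of Lemma 5. For small $\varepsilon$, Brouwer's theorem gives a zero $\chi_0=O(\varepsilon)$ of (13), so mode $0$ reaches its target. As $\varepsilon\to0$, (10) shows that the upper limit of the final error is at most $C\varepsilon'$. The constant $C$ is independent of $\varepsilon'$. $\square$

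**Proof of (ii).** We have $v_n(T)=a_\mu(\lambda_n)v_n(0)$, where $a_\mu$ is entire and $|a_\mu(\lambda)|\le C_\mu e^{T|\operatorname{Im}\sqrt\lambda|}$.

Let $b_*$ be the function $b$ of a potential with Dirichlet spectrum $(\lambda_n)_{n\ge1}$. The standard estimates [10] give $|b_*'(\lambda_n)|\asymp n^{-2}$ and

$$|b_*(\lambda)|\ge C^{-1}|\lambda|^{-1/2}e^{|\operatorname{Im}\sqrt\lambda|}$$

on the circles $|\lambda|=\pi^2(j+\frac12)^2$ with $j$ large. Take $\eta=1-T$ in (14). The integrals of $\psi(\sqrt\lambda)a_\mu(\lambda)/b_*(\lambda)$ over these circles tend to zero. By the residue theorem,

$$\sum_{n\ge1}\frac{\psi(\omega_n)}{b_*'(\lambda_n)\operatorname{Im}z_n^0}\,\operatorname{Im}z_n(T)=0.$$

The coefficients form a nonzero $\ell^2$ sequence that does not depend on $\mu$. $\square$

### 3.4. An obstruction to PT stability in energy

By Theorem 2, the energy can be made arbitrarily small at any prescribed $T>\tau$. One might hope to make it tend to zero by letting the gain blow up. In general this is impossible.

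**Theorem 3.** *Assume (3), and let $z^0\in\ell^2$ satisfy*

$$z_n^0=|z_n^0|e^{i\pi n^2/4},\qquad|z_n^0|\ge e^{-\sqrt n}\qquad\text{for all large }n.$$

*Then $\liminf_{t\to T}E(t)>0$ for every finite $T>0$ and every $\mu\in L^1_{\rm loc}([0,T))$. Such initial states are dense in the energy space.*

**Proof.** Density is clear, since finitely many coordinates are free and the tail can be arbitrarily small.

Let $\eta=\min(T,1/168)$ and $t_*=T-\eta$. Let $u_n\in\mathbb R^2$ be the unit vector in the direction of $(\omega_nv_n,\dot v_n)(t_*)$. By (5),

$$\arg z_n(t_*)=\pi n^2/4+\pi nt_*+o(1)\pmod{2\pi}.$$

The second differences of these angles tend to $\pi/2$. Hence there is $n_0$ such that, for $n\ge n_0$, one of the pairs $(u_n,u_{n+1})$ and $(u_{n+1},u_{n+2})$ has determinant at least $1/2$ in modulus. Every real $2\times2$ matrix $V$ then satisfies

$$\|V\|\le4\max_{n\le j\le n+2}|Vu_j|.$$

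Enlarge $n_0$ so that the hypothesis on $z_n^0$ and the bound $\omega_{n+2}-\omega_n\le7$ hold for $n\ge n_0$.

Let $V(\omega)$ be an entire matrix function of exponential type at most $3\eta$. Suppose that on $\mathbb R$ it is real and bounded and its norm is even. Bernstein's inequality gives $\|V'\|_\infty\le3\eta\|V\|_\infty$. Since $4\cdot7\cdot3\eta\le1/2$,

$$\sup_{|\omega|\ge\omega_{n_0}}\|V(\omega)\|\le4\sup_{n\ge n_0}|V(\omega_n)u_n|+\tfrac12\|V\|_\infty, \tag{15}$$

where $\omega$ ranges over real values.

For $t\in(t_*,T)$, let $a,b,c,d$ be the entries of the transfer matrix from $t_*$ to $t$ at $\lambda=\omega^2$. With $\psi$ as in (14), put

$$U_t(\omega)=\psi(\omega)\begin{pmatrix}\omega a&\omega^2b\\c&\omega d\end{pmatrix}.$$

This function has type at most $2\eta$ and satisfies the hypotheses of (15). Its determinant is $\omega^2\psi(\omega)^2$, so $\|U_t\|_\infty$ has a positive lower bound independent of $t$. By (5) and (14),

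$$|U_t(\omega_n)u_n|=\omega_n|\psi(\omega_n)|\frac{|z_n(t)|}{|z_n(t_*)|}\le C\sqrt{E(t)},\qquad n\ge n_0,$$

with $C$ independent of $t$.

Suppose that $E(t_k)\to0$ along a sequence $t_k\to T$, and set $V_k=U_{t_k}/\|U_{t_k}\|_\infty$. By (15), for large $k$ the norm of $V_k$ attains its maximum $1$ in $[-\omega_{n_0},\omega_{n_0}]$. Moreover $\|V_k(\omega)\|\le e^{2\eta|\operatorname{Im}\omega|}$ on $\mathbb C$. A subsequence therefore converges locally uniformly to a nonzero $V$, and $V(\omega_n)u_n=0$ for $n\ge n_0$.

Apply (15) to $W=\omega^{2j}\psi V$. For large $j$, the maximum of $\|W\|$ on $\mathbb R$ lies outside $[-\omega_{n_0},\omega_{n_0}]$. We obtain $\|W\|_\infty\le\frac12\|W\|_\infty$, a contradiction. $\square$

**Remark 2.** PT stability in [2] refers only to the $L^2$ norm of the displacement, which is weaker than convergence in energy. For example, take $\mu=k/(T-t)^2$ with $k>1/4$ in (2). The indicial roots at $T$ are $\frac12\pm i\sqrt{k-1/4}$. Every nonzero mode then has displacement tending to zero and unbounded velocity.

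## 4. Illustrative example

Take the parameters simulated in [2], namely $\rho_0=M=1$ and $T_f=45$, and release the string from rest with $v(x,0)=x(1-x)/2$. In scaled time, $\omega_n\tan\omega_n=1$ and

$$\int_0^1v(x,0)\sin(\omega_nx)\,dx=\frac{2-3\cos\omega_n}{2\omega_n^3}.$$

This never vanishes. Indeed, $\cos\omega_n=2/3$ would force $\omega_n=2/\sqrt5$, whose cosine is about $0.626$. Thus all modes are active and $|z_n^0|\asymp n^{-2}$.

Both parts of Theorems 1 and 2 apply. The threshold for approximate controllability is $\tau=1/\sqrt{45}\approx0.149$ s, and the threshold for reaching all of $\mathcal O_T(z^0)$ is $2\tau\approx0.298$ s. Beyond the latter, a state $w$ is reachable if and only if all its modes are nonzero and, in scaled time,

$$\sum_{n\ge1} n^6\Big|w_n-z_n^0e^{i\omega_nT}\Big(1+\frac{i\alpha}{\omega_n}\Big)\Big|^2<\infty\qquad\text{for some }\alpha\in\mathbb R.$$

## 5. Conclusion

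Under (3), one scalar stiffness gives approximate control of all active modes in any time exceeding one travel time. In any time exceeding one round trip, it reaches exactly the set (4). Neither threshold can be lowered for all initial states. Blow-up gains do not add PT convergence in energy for a dense set of states.

The controls are open-loop, and their size is not estimated. The endpoint cases $T=\tau$ and $T=2\tau$ are not decided here. The case of a payload on which the stiffness does not act is also left open, since its modes are coupled.

## Appendix A

**Proof of Lemma 3.** We may assume that $\epsilon_n>0$. Let $\delta_0$ be one third of the smallest gap of $(\lambda_n)_{n\ge0}$. We apply Lemma 2(ii) with

$$\nu_j=\lambda_j-\sigma_j,\qquad|\sigma_j|\le\delta_0,\qquad(\sigma_j)\in\ell^2.$$

We have $v_n(1)=a(\lambda_n)x_n+b(\lambda_n)p_n$. Thus $v_0(1)=0$ exactly when $m(\lambda_0)=-p_0/x_0$. For $n\ge1$, the entire function $b(\lambda)/(\lambda-\nu_n)$ has sign $(-1)^n$ at $\lambda_n$. By (9), $(-1)^nv_n(1)$ therefore has the sign of

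$$W_n=2\pi^2n^2\beta_nx_n+\sigma_n(p_n+f_nx_n),\qquad f_n=3+\sum_{j\ge1,\ j\ne n}\Big(2+\frac{2\pi^2j^2\beta_j}{\lambda_n-\nu_j}\Big).$$

*Uniform estimates.* Suppose that $0\le\beta_j\le3$ for all $j$ and that $\beta_j=1$ for $j>2N$. For $j\ne n$,

$$|\lambda_n-\nu_j|\ge C^{-1}|n^2-j^2|,\qquad\Big|2+\frac{2\pi^2j^2}{\lambda_n-\nu_j}\Big|\le\frac{C(1+n^2)}{|n^2-j^2|}.$$

The sums $\sum_{j\ne n}|n^2-j^2|^{-1}$ are bounded in $n$. It follows that

$$|f_n|\le Cn^2\quad(n>N),\qquad m(\lambda_0)=2\sum_{j\le2N}(1-\beta_j)+O(1), \tag{16}$$

with constants independent of $N$, $\sigma$ and $\beta$. Fix $N\ge2$ large enough for the choices below.

*High modes.* For $n>N$, put $\sigma_n=0$ if $s_nx_n>0$. Then $s_nW_n>0$ whenever $\beta_n>0$.

Otherwise $p_n\ne0$, and we put $\sigma_n=13\pi^2\epsilon_ns_n\operatorname{sgn}p_n$. For large $N$ we have $|\sigma_n|\le\delta_0$, and (16) gives $|f_nx_n|\le|p_n|/2$. Hence

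$$s_nW_n\ge\big(\tfrac{13}2-6\big)\pi^2\epsilon_n|p_n|>0.$$

These conclusions hold for all the remaining choices.

*Mode $0$.* Temporarily set $\beta_1=\dots=\beta_N=0$ in the formulas. Then $m(\lambda_0)$ and $f_1,\dots,f_N$ do not depend on $\sigma_1,\dots,\sigma_N$. Put $\beta_j=u$ for $N<j\le2N$. By (16),

$$m(\lambda_0)=2N(2-u)+O(1).$$

For large $N$, some $u\in(1,3)$ gives $m(\lambda_0)=-p_0/x_0$.

*Low modes.* Move $(\beta_{N+1},\beta_{N+2})$ slightly along the line on which $m(\lambda_0)$ is constant. Each $f_n$ with $1\le n\le N$ changes at a nonzero rate, because the Cauchy determinant

$$\det\Big(\frac1{\lambda_i-\nu_j}\Big)_{i\in\{0,n\},\ j\in\{N+1,N+2\}}$$

is nonzero. Since $(x_n,p_n)\ne(0,0)$, we can arrange that $p_n+f_nx_n\ne0$ for all these $n$. Choose $\sigma_n=\pm\delta_0$ so that

$$s_n\sigma_n(p_n+f_nx_n)>0,\qquad1\le n\le N.$$

Finally, give $\beta_1,\dots,\beta_N$ a small positive value, and adjust $\beta_{N+1}$ slightly to restore $m(\lambda_0)$. The finitely many strict inequalities $s_nW_n>0$, $n\le N$, persist. All weights now lie in $(0,3]$ and $\nu$ is admissible, so Lemma 2(ii) supplies the control. $\square$

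## References

[1] Y. Song, Y. Wang, J. Holloway, M. Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, *Automatica* 83 (2017) 243–251.

[2] C. Zhang, H. Yang, F. Wang, T. Zhou, Prescribed-time boundary control of second-order hyperbolic PDEs modeled flexible string systems via backstepping design, arXiv:2412.19073.

[3] J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, *SIAM J. Control Optim.* 20 (1982) 575–597.

[4] A. Y. Khapalov, *Controllability of Partial Differential Equations Governed by Multiplicative Controls*, Springer, 2010.

[5] K. Beauchard, Local controllability and non-controllability for a 1D wave equation with bilinear control, *J. Differential Equations* 250 (2011) 2064–2098.

[6] P. Cannarsa, P. Martinez, C. Urbani, Bilinear control of a degenerate hyperbolic equation, arXiv:2112.00636.

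[7] E. Pozzoli, Small-time global approximate controllability of bilinear wave equations, arXiv:2305.11794.

[8] K. Beauchard, T. Perrin, E. Pozzoli, Approximate controllability of a bilinear wave equation and minimum time, arXiv:2601.19544.

[9] V. Nersesyan, Small-time global exact controllability of nonlinear Schrödinger equations on the circle with bilinear controls, arXiv:2611.29575.

[10] J. Pöschel, E. Trubowitz, *Inverse Spectral Theory*, Academic Press, 1987.

[11] D. Chelkak, E. Korotyaev, Weyl–Titchmarsh functions of vector-valued Sturm–Liouville operators on the unit interval, *J. Funct. Anal.* 257 (2009); arXiv:0808.2547, whose numbering is used here.
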